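# The local power of the gradient test with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the gradient statistic under local alternatives is expanded to second order in regular models where the number of parameters $p$ and the number of restrictions $f$ may grow with the sample size $n$. The non-centrality parameter of the expansion absorbs the biases of the estimator and of the profile score. At the usual critical values the error is $O(p\sqrt f/n)$, and this order cannot be improved. For fixed $f$, the approximation therefore allows $o(n)$ nuisance parameters. The expansion of Lemonte and Ferrari is recovered, with a worst-case error of exact order $p^2/(n\sqrt f)$. Power comparisons with the likelihood ratio, Wald and score tests are also given.

## 1 Introduction

Large-sample testing in parametric models usually rests on the likelihood ratio, Wald or score statistic. Terrell (2002) added a fourth, the gradient statistic, which has the same limit law and needs no information matrix.

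Let $x_1,\dots,x_n$ be independent with common density $\pi(\cdot\mid\theta)$, where $\theta=(\theta_1,\theta_2)\in\mathbb R^q\times\mathbb R^f$ and $p=q+f$. Write $\ell$ for the log-likelihood and $U=(U_1,U_2)$ for the score. The gradient statistic for $\mathcal H_0:\theta_2=\theta_{20}$ is
$$S_T=U_2(\tilde\theta)^\top(\hat\theta_2-\theta_{20}),$$
where $\hat\theta$ and $\tilde\theta$ are the unrestricted and restricted maximum likelihood estimators. For $\theta_2=\theta_{20}+n^{-1/2}\epsilon$, with $p$ and $\epsilon$ fixed, Lemonte and Ferrari (2012) obtained
$$\Pr(S_T\le x)=G_{f,\lambda}(x)+n^{-1/2}\sum_{k=0}^3a_kG_{f+2k,\lambda}(x)+O(n^{-1}).\tag{1}$$
Here $G_{f,\lambda}$ is the non-central chi-square distribution function with $f$ degrees of freedom and mean $f+2\lambda$.

The analogues of (1) for the other three tests are due to Hayakawa (1975) and Harris and Peers (1980). Chandra and Ghosh (1980) proved the validity of expansions of this kind. Vargas et al. (2013) found the $n^{-1}$ term in the null distribution of $S_T$, and Kakizawa (2013) studied third-order local powers. All these results keep $p$ fixed.

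For growing $p$, attention has centred on the null distribution of the likelihood ratio. Portnoy (1988) justified its chi-square approximation for simple hypotheses in exponential families when $p^{3/2}/n\to0$. He also showed that normality of one coordinate of $\hat\theta$ may require $p^2/n\to0$. Finite-sample bounds were given by Andresen and Spokoiny (2014), Anastasiou and Reinert (2020) and Naumov et al. (2026). Thresholds for normal and logistic models were found by He et al. (2021) and Chardon et al. (2026). We know of no version of (1) for general models whose remainder is explicit in the dimension.

This paper gives such a version, with the optimal remainder. We replace $\epsilon$ by an effective alternative $\bar\epsilon$, which includes the biases of $\hat\theta_2$ and $U_2(\tilde\theta)$. The resulting expansion has the same form as (1), and its error is $O(p\sqrt{f+x}/n)$. Thus, at the usual critical values, it is accurate whenever $p\sqrt f=o(n)$. Expansion (1) follows as a corollary, but its own error can be of order $p^2/(n\sqrt f)$. For fixed $f$, the error falls from $p^2/n$ to $p/n$, and the new expansion remains valid where even the leading term of (1) is wrong. We then compare the four tests and use exponential families to show that both error bounds are sharp.

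## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix or array, and $\|X\|_r=(E|X|^r)^{1/r}$. For an array $T$, the symbols $T[a]$, $T[a,b]$, and so on mean that its first slots are filled. The operator $E_I$ integrates out the observations indexed by $I$.

Let $\kappa_{r,s}$, $\kappa_{rst}$, $\kappa_{r,st}$ and $\kappa_{r,s,t}$ be the usual joint cumulants of the log-likelihood derivatives of one observation, evaluated at the true $\theta$. As in Hayakawa (1975), their arrays are $K$, $K_{...}$, $K_{.,..}$ and $K_{.,.,.}$, with $K^{-1}=(\kappa^{r,s})$. For vectors $a,b,c$ and a matrix $L$,
$$T\circ a\circ b\circ c=\sum T_{rst}a_rb_sc_t,\qquad T\circ L\circ b=\sum T_{rst}L_{rs}b_t.$$
Put $K_{22.1}=K_{22}-K_{21}K_{11}^{-1}K_{12}$ and, for $a\in\mathbb R^f$,
$$A=\begin{bmatrix}K_{11}^{-1}&0\\0&0\end{bmatrix},\qquad a^*=\begin{bmatrix}K_{11}^{-1}K_{12}\\-I_f\end{bmatrix}a.$$

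Fix $M\ge1$, and let $\Theta_0$ be the ball of radius $1/M$ about $\theta$. We suppose that $\ell_j(\vartheta)=\log\pi(x_j\mid\vartheta)$ has four continuous derivatives in $\Theta_0$ and that they commute with the expectation. Put $\zeta_j=\ell_j-E\ell_j$. In the following assumptions, $r_0$ is a large absolute constant.

**(A1)** $M^{-1}I\le K\le MI$ and $|K_{...}|\le M$. The Bartlett identities hold at $\theta$: $E\ell_1'=0$, $E\ell_1''=-K$ and $\kappa_{r,s,t}+\kappa_{rst}+\kappa_{r,st}+\kappa_{s,rt}+\kappa_{t,rs}=0$.

**(A2)** $\|\zeta_1^{(k)}(\vartheta)[v_1,\dots,v_k]\|_{r_0}\le M$ for $k=1,2,3$, all unit vectors $v_i$ and all $\vartheta\in\Theta_0$.

**(A3)** The positive parts of
$$\Big|n^{-1/2}\sum_j\zeta_j^{(k)}(\theta)\Big|-M\sqrt p\quad(k=1,2,3)\qquad\text{and}\qquad n^{-1/2}\sup_{\Theta_0}|\ell^{(4)}|-M\sqrt n$$
have $L^{r_0}$ norm at most $M$.

**(A4)** At $\theta$, $|E\exp\{is(a^\top\ell_1'+b^\top\ell_1''b')\}|\le1-1/M$ whenever $|s|\ge1$, $|a|=1$ and $|b||b'|\le1/M$.

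For fixed $p$, these are ordinary moment conditions together with a Cramér condition on the first two derivatives. Section 5 verifies them in models of growing dimension.

We take $\hat\theta$ and $\tilde\theta$ to be the roots of the likelihood equations nearest to $\theta$. They are the global maximisers when $\ell$ is concave. The effective alternative is
$$\bar\epsilon=E\{X\,1(|X|\le\sqrt n)\},\qquad X=\tfrac12\{\sqrt n(\hat\theta_2-\theta_{20})+n^{-1/2}K_{22.1}^{-1}U_2(\tilde\theta)\}.\tag{2}$$
If a root does not exist, we put $X=0$ and define the test statistics arbitrarily.

Throughout we assume
$$\delta:=p\sqrt f/n\le c,\qquad|\epsilon|^2\le Mp/\sqrt f,\tag{3}$$
where $c=c(M)$ is small. This range contains $|\epsilon|^2\le M\sqrt f$, the scale on which a chi-square test with $f$ degrees of freedom has non-trivial power. Constants denoted by $C$, or implied by $O(\cdot)$ and $\lesssim$, depend only on $M$. The letter $r\ge2$ stands for any of finitely many absolute exponents, and $r_0$ is large enough for all our uses of Hölder's inequality.

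It is convenient to reparametrise linearly by
$$\Gamma=\begin{bmatrix}K_{11}^{-1/2}&-K_{11}^{-1}K_{12}K_{22.1}^{-1/2}\\0&K_{22.1}^{-1/2}\end{bmatrix}.$$
This preserves the hypothesis, the four statistics and, up to constants, the assumptions. The information at $\theta$ becomes $I$. We identify $\mathbb R^f$ with the last $f$ coordinates of $\mathbb R^p$ and let $P$ be the projection onto it.

In the new coordinates we write $\kappa,\beta,\gamma$ for $K_{...},K_{.,..},K_{.,.,.}$, and we put $\mu=K_{22.1}^{1/2}\epsilon$, $\nu=K_{22.1}^{1/2}\bar\epsilon$ and $D=K_{22.1}^{1/2}X$. One returns to the original coordinates through
$$\Gamma\mu=-\epsilon^*,\qquad\Gamma\nu=-\bar\epsilon^*,\qquad\Gamma\Gamma^\top=K^{-1},\qquad\Gamma P\Gamma^\top=K^{-1}-A.\tag{4}$$
Let $u_j=\zeta_j'(\theta)$, $h_j=\zeta_j''(\theta)$, $\xi_j=(u_j,h_j)$, and
$$y=n^{-1/2}\sum u_j,\quad H=n^{-1/2}\sum h_j,\quad z=(I-P)y-\mu,\quad N=\sqrt p+\sum_{k=1}^3\Big|n^{-1/2}\sum_j\zeta_j^{(k)}(\theta)\Big|.$$
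Thus $\|N\|_r\lesssim\sqrt p$.

Two standard inequalities will be used repeatedly. Let $F$ be a real function of independent variables, let $F_j$ not depend on the $j$th one, and let $Z$ take values in $\mathbb R^k$. The inequalities of Burkholder (1973) and Minkowski give
$$\|F-E_IF\|_r\lesssim\Big(\sum_{j\in I}\|F-F_j\|_r^2\Big)^{1/2},\qquad\|Z\|_r\le\sqrt k\sup_{|v|=1}\|v^\top Z\|_r.\tag{5}$$
We call a random vector $\Omega$ a *remainder of size $\omega$* if, for some ordering of the observations,
$$\|\Omega\|_r\lesssim\omega,\qquad\|\Omega-E_{\{1,\dots,m\}}\Omega\|_r\lesssim\omega\sqrt{m/n}\quad(1\le m\le n).$$

The first step is a stochastic expansion whose error fluctuates much less than its crude bound suggests. Concentration of a Taylor remainder about its mean is used in functional estimation by Koltchinskii and Zhilova (2021). The leave-one-out argument is in the spirit of El Karoui et al. (2013).

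**Lemma 1.** *Let $Q_0(\psi)=H\psi+\frac12\kappa[\psi,\psi]$ and $Q=\frac12P\{Q_0(y)+Q_0(z)\}$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim n^{-r_0/2}$ on which*
$$S_T^{1/2}=|D|\{1+O(N^2/n)\},\qquad D=\mu+Py+n^{-1/2}Q+\Omega,\qquad|\Omega|\lesssim N^3/n.$$
*If $\Omega$ is set to zero off $\mathcal E$, then $\Omega-E\Omega$ is a remainder of size $\delta$.*

*Proof.* Put $\Lambda(\psi)=\ell(\theta+n^{-1/2}\psi)$ and $\mathcal E=\{N\le c_1\sqrt n,\ \sup|\ell^{(4)}|\le Cn\}$. The bound on $\Pr(\mathcal E^c)$ follows from (A3) and (3). On $\mathcal E$, for $|\psi|\le c_2\sqrt n$,
$$\begin{aligned}\Lambda'(\psi)&=y-\psi+n^{-1/2}Q_0(\psi)+O\{(N+|\psi|)^3/n\},\\ \Lambda''(\psi)&=-I+n^{-1/2}(H+\kappa[\psi])+O\{(N+|\psi|)^2/n\},\\ \Lambda'''(\psi)&=n^{-1/2}\kappa+O\{(N+|\psi|)/n\}.\end{aligned}\tag{6}$$
Choose $c_2$ small and $c_1$ much smaller. Then $\Lambda''\le-I/2$ in this ball, while $|\Lambda'(0)|+|\Lambda'(-\mu)|\lesssim N$. Hence $\Lambda$ has a unique stationary point $\hat\psi$ in the ball and a unique stationary point $\tilde\psi$ in its section $P\psi=-\mu$, and both are $O(N)$.

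By (6), $\hat\psi-y$ and $\tilde\psi-z$ are $O(N^2/\sqrt n)$. Substituting once more gives
$$\begin{aligned}\hat D:=P\hat\psi+\mu&=\mu+Py+n^{-1/2}PQ_0(y)+O(N^3/n),\\ \tilde D:=\Lambda'(\tilde\psi)&=\mu+Py+n^{-1/2}PQ_0(z)+O(N^3/n).\end{aligned}$$
Since $D=(\hat D+\tilde D)/2$, this is the stated expansion of $D$. Integrating $\Lambda''$ from $\tilde\psi$ to $\hat\psi$ shows that
$$\hat\psi-\tilde\psi=\{I+n^{-1/2}(H+\tfrac12\kappa[y+z])+O(N^2/n)\}\tilde D.\tag{7}$$
Hence $|\hat D-\tilde D|\lesssim|D|N/\sqrt n$. The formula for $S_T$ follows from $S_T=\hat D^\top\tilde D=|D|^2-|\hat D-\tilde D|^2/4$.

Now fix $j$, and use the subscript "$-$" for quantities computed from $\ell-\zeta_j=E_{\{j\}}\ell$. By Jensen's inequality (A3) holds for this function, and so does everything proved above. In view of (5), it suffices to show that
$$\|v^\top(\Omega-\Omega_-)\|_r\lesssim pn^{-3/2}\quad\text{for every unit }v\in\mathbb R^f.\tag{8}$$
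Both $\Omega$ and $\Omega_-$ are $O(\sqrt n)$, so the complement of $\mathcal E\cap\mathcal E_-$ contributes $O(n^{-3/2})$ when $r_0\ge4r$.

On $\mathcal E\cap\mathcal E_-$, let $(\psi,\psi_-)$ be either $(\hat\psi,\hat\psi_-)$ or $(\tilde\psi,\tilde\psi_-)$. Put $\Delta=\psi-\psi_-$, $\vartheta=\theta+n^{-1/2}\psi_-$ and $J=-\Lambda_-''(\psi_-)$. Strong concavity gives $|\Delta|\le2n^{-1/2}|\zeta_j'(\vartheta)|$, and Taylor's formula gives
$$\Lambda'(\psi)-\Lambda_-'(\psi_-)+J\Delta=n^{-1/2}\zeta_j'(\vartheta)+n^{-1}\zeta_j''(\vartheta)\Delta+O(n^{-1/2}|\Delta|^2).\tag{9}$$
Multiply by $w^\top$, where $w=J^{-1}v$ in the first case and $w=(-J_{11}^{-1}J_{12}v,\,v)$ in the second. The left side becomes $v^\top(\hat D-\hat D_-)$ or $v^\top(\tilde D-\tilde D_-)$, respectively.

Both $w$ and $\vartheta$ are independent of $x_j$. By (A2) and (5), $\zeta_j'(\vartheta)$ and $\zeta_j''(\vartheta)w$ therefore have $L^r$ norm $O(\sqrt p)$. So the last two terms of (9) contribute $O(pn^{-3/2})$ in $L^r$.

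Let $(P_0,\psi_0)$ be $(I,y_-)$ in the first case and $(I-P,z_-)$ in the second. By (6),
$$w=v+n^{-1/2}P_0(H_-+\kappa[\psi_0])v+O(N_-^2/n),\qquad\psi_-=\psi_0+O(N_-^2/\sqrt n).$$
Expand $\zeta_j'$ about $\theta$ and apply (A2) conditionally on the other observations. With an error $O(pn^{-3/2})$ in $L^r$, we find that $n^{-1/2}w^\top\zeta_j'(\vartheta)$ equals
$$n^{-1/2}v^\top u_j+n^{-1}v^\top\{(H_-+\kappa[\psi_0])P_0u_j+h_j\psi_0\}.$$
This is the change that $\xi_j$ makes in $v^\top\{y+n^{-1/2}Q_0(y)\}$, or in $v^\top\{y+n^{-1/2}Q_0(z)\}$, apart from a term of order $n^{-3/2}(|h_jv||u_j|+|u_j|^2)$. That term is also $O(pn^{-3/2})$ in $L^r$, which proves (8). ∎

On $\mathcal E$ the truncation in (2) is inactive. Taking expectations in Lemma 1 gives
$$\nu=\nu_0+E\Omega+O(n^{-1}),\qquad\nu_0:=\mu+n^{-1/2}EQ,\qquad|EQ|\lesssim p,\qquad|E\Omega|\lesssim p^{3/2}/n,\tag{10}$$
where, for $v\in\mathbb R^f$,
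$$v^\top EQ=\tfrac14(\kappa+2\beta)\circ(2I-P)\circ v+\tfrac14\kappa[\mu,\mu,v].\tag{11}$$

We next study the quadratic part of the expansion, in a form that also covers the rival tests. For the rest of this section, $\nu\in\mathbb R^f$ may be arbitrary and $\sigma^2=f+|\nu|^2$. We allow any
$$Q=P\{H(L_1y+e)+\mathcal B[y,y]+L_2y\}+\text{constant},\qquad|L_1|+|\mathcal B|\lesssim1,\quad|e|^2+|L_2|^2\lesssim p/\sqrt f,\tag{12}$$
with $L_1,L_2$ matrices, $e$ a vector and $\mathcal B$ a bilinear map. We also fix a vector $b\in\mathbb R^f$ with
$$(f^{-1/4}+|\nu|/\sigma)|b|\lesssim\sqrt\delta.\tag{13}$$
The $Q$ of Lemma 1 has the form (12), and for it we take $b=0$.

Expand the sums in $n^{-1/2}Q$, delete the constant and the terms quadratic in a single $\xi_j$, and add $b$. Call the result $V$, and put
$$W=\nu+Py,\qquad R=W+V,\qquad V^\circ=b+n^{-1/2}(Q-EQ).$$
Each deleted quadratic term is $O(pn^{-3/2})$ in $L^r$ in every fixed direction. By (5), $V^\circ-V$ is a remainder of size $\delta$.

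A *hybrid* is a vector $R=W+sV$, $0\le s\le1$, computed from independent summands $c_j\xi_j$ with $0\le c_j\le1$. Here each $\xi_j$ has either its true law or the centred normal law with the same covariance. The hybrid is *full* if $c_j=1$ for at least $n/2$ indices. In every hybrid, $\|y\|_r+\|H\|_r\lesssim\sqrt p$. For the true summands this follows from (A3) by convexity, and for the normal ones from a union bound over a net of the unit sphere.

Since $V$ is affine in each summand, we can write $V=V_-+c_jV_j$ and $R=R_-+c_jR_j$. Here "$-$" means that $c_j=0$, and $R_j=n^{-1/2}Pu_j+sV_j$. For a unit vector $v$ independent of $\xi_j$, (12) gives
$$v^\top V_j=n^{-1}(a^\top u_j+v^\top h_ja'),\qquad|a|+|a'|\lesssim\sqrt p+|y_-|+|H_-v|,\tag{14}$$
with $a,a'$ independent of $\xi_j$. Hence $\|v^\top V_j\|_r\lesssim\sqrt p/n$ and $\|v^\top R_j\|_r\lesssim n^{-1/2}$. It follows that, in every hybrid,
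$$\|V\|_r\lesssim\sqrt{fp/n},\quad\|R-\nu\|_r\lesssim\sqrt f,\quad\big\||R|^2-E|R|^2\big\|_r\lesssim\sigma,\quad\|R^\top V\|_r\lesssim\sigma\sqrt\delta.\tag{15}$$

The first two bounds come directly from (5). For the others, deleting one summand changes $|R|^2$ by $O(\sigma/\sqrt n)$ and $R^\top V$ by $O(\sigma\sqrt p/n)$ in $L^r$, so (5) controls the fluctuations. It remains to bound
$$ER^\top V=\nu^\top b+E(y^\top V)+sE|V|^2.$$
Only the linear part $n^{-1/2}P(He+L_2y)$ of $V$ contributes to the middle term, which is therefore $O(f^{3/4}\sqrt{p/n})$. All three terms are $O(\sigma\sqrt\delta)$.

The next lemma bounds characteristic functions with polynomial weights. Conditioning on all but a block of observations, whose size depends on the frequency, is the method used for symmetric statistics by Bickel et al. (1986) and Bentkus et al. (1997). Define
$$m(\tau)=\lceil\tau^{1/40}\max(n/\tau^2,1)\rceil\ \text{ if }\tau\le n^{19/20},\qquad m(\tau)=\lceil n^{1/10}\rceil\ \text{ otherwise}.$$

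**Lemma 2.** *Fix an integer $k$, and let $C\le\tau\le1/\delta$. Let $R$ be a hybrid and $I$ a set of $m(\tau)$ indices with $c_j=1$. Let $Z$ be a polynomial of bounded degree in $(\xi_j)_{j\in I}$, whose coefficients may depend on all the other variables. Then:*

*(i) $|E\{Ze^{i\tau v^\top R}\}|\lesssim\|Z\|_4\,\tau^{-k}$ for every unit $v\in\mathbb R^f$;*

*(ii) $|E\{Ze^{i\tau|R|^2/\sigma}\}|\lesssim\|Z\|_4\,\tau^{-k}$ if $R$ is full and $f\ge640k$.*

*Proof.* Write $m=m(\tau)\le n/4$ and $\eta=\sqrt{m/n}$. We begin with an elementary inequality. Let $Y_j$ be real functions of $\xi_j$ with $\varrho_j:=1-|Ee^{iY_j}|^2\ge\varrho$. If $Z'$ is a polynomial of degree $l$ in the block, then
$$\Big|E\Big(Z'\prod_{j\in I}e^{iY_j}\Big)\Big|\le2^{l/2}e^{-m\varrho/4}\|Z'\|_2.\tag{16}$$
Indeed, only the Hoeffding components of order at most $l$ of the product matter. Their total squared norm is $\Pr(B\le l)$, where $B$ is a sum of independent Bernoulli variables with means $\varrho_j$. Moreover, $\Pr(B\le l)\le2^lE2^{-B}\le2^le^{-m\varrho/2}$.

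Decompose $R=R'+R^{(1)}+R^{(2)}$ into parts of degree $0$, $1$ and $2$ in the block. Put $w=v$ in case (i) and $w=2R'/\sigma$ in case (ii). The phase, $v^\top R$ or $|R|^2/\sigma$, equals
$$\Phi+w^\top R^{(1)}+F,$$
where $\Phi$ does not depend on the block and $E_IF=0$.

Let $v$ be any unit vector independent of the block. For $R^{(2)}$, formula (14) holds without the term $\sqrt p$ and with $y_-$ and $H_-$ summed over $I$ only. Then $a$ and $a'$ are $O(\eta\sqrt p)$ in $L^r$, and (5) gives
$$\|v^\top R^{(2)}\|_r\lesssim\eta^2\sqrt{p/n}.\tag{17}$$
In case (i), $F=v^\top R^{(2)}$. In case (ii), $\sigma F$ is $|R-R'|^2+2R'^\top R^{(2)}$ minus its conditional mean. Since $\|R-R'\|_r\lesssim\eta\sqrt f$, deleting one summand of the block changes $|R-R'|^2$ by $O(\eta\sqrt{f/n}+f/n)$ in $L^r$. In both cases, therefore,
$$\|F\|_r\lesssim\eta^2+\eta\sqrt{f/n}.$$

Suppose first that $\tau\le n^{19/20}$. Using $f^{3/2}\le n/\tau$, we obtain
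$$\tau\|F\|_r\lesssim\begin{cases}\tau^{1/40-1}+\tau^{1/80-1/2},&\tau\le\sqrt n,\\ \tau^{1/40}(\tau/n)+\tau^{1/80}(\tau/n)^{2/3},&\tau>\sqrt n.\end{cases}$$
Both bounds are $O(\tau^{-1/50})$. Replacing $e^{i\tau F}$ by its Taylor polynomial of degree $50k$ thus costs $O(\|Z\|_4\tau^{-k})$. It leaves a polynomial weight $Z'$ with $\|Z'\|_2\lesssim\|Z\|_4$.

Let $y',H'$ be the sums outside the block. For a small constant $c_3$, consider the event
$$\mathcal A=\{\sqrt p+|y'|+|H'|\le c_3\sqrt n,\ |w|\ge\tau^{-1/160}\}.$$
On $\mathcal A$, (14) shows that $\tau w^\top R^{(1)}=\sum_{j\in I}Y_j$, where
$$Y_j=\tau|w|n^{-1/2}(a^\top u_j+v^\top h_ja'),\qquad v=w/|w|,\qquad|a-v|+|a'|\lesssim c_3.$$
Every characteristic function $\phi$ satisfies $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$. Together with (A4), this gives $\varrho_j\gtrsim\min(\tau^2|w|^2/n,1)$. The same bound is immediate for normal summands. Hence $m\varrho\gtrsim\tau^{1/80}$, and (16), applied conditionally, disposes of $\mathcal A$.

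It remains to prove $\Pr(\mathcal A^c)\lesssim\tau^{-2k}$. The first condition in $\mathcal A$ fails with probability $O\{(p/n)^{2k}\}=O(\tau^{-2k})$. The second matters only in case (ii). We use the inequality of Esseen (1968): for a finite positive measure $\mathsf m$ on $\mathbb R^l$,
$$\mathsf m(\text{any cube of side }\rho)\le C_l\,\rho^l\int_{|t|\le1/\rho}|\hat{\mathsf m}(t)|\,dt.\tag{18}$$
Apply (18) and part (i) to $l=640k$ coordinates of the hybrid $R'$. This gives
$$\Pr(|R'|\le\sigma\tau^{-1/160})\lesssim(\sigma\tau^{-1/160})^l.$$
Since $R'$ retains at least $n/4$ summands, $E|R'|^2\gtrsim\sigma^2$. By (15), the same probability is also $O(\sigma^{-l})$. The geometric mean of the two bounds is $O(\tau^{-2k})$. This estimate of $\Pr(\mathcal A^c)$ holds for all $\tau\le1/\delta$.

Suppose now that $\tau>n^{19/20}$, so that $p\le n^{1/20}$ and $f\le n^{1/30}$. In case (i), (17) gives $\tau\|F\|_r\lesssim n^{-1/3}$, and the argument above applies.

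In case (ii), put $g=\sum_{j\in I}Pu_j$. Then $\|R-R'-n^{-1/2}g\|_r\lesssim\eta\sqrt{fp/n}$, and so
$$|R|^2/\sigma=|R'|^2/\sigma+w^\top R^{(1)}+|g|^2/(n\sigma)+F',\qquad\tau\|F'\|_r\lesssim\tau\eta^2\sqrt{fp/n}\lesssim n^{-1/3}.$$
Expand $e^{i\tau F'}$ as before. Note that $\|n^{-1/5}|g|^2\|_r\lesssim n^{-1/15}$ and that $0\le1-e^{-t}\sum_{j<l}t^j/j!\le t^l$ for $t\ge0$. Take $l=15k$. At the price of one more polynomial factor in $Z'$, we may replace $\exp\{i\tau|g|^2/(n\sigma)\}$ by
$$e^{-\varsigma|g|^2}=(4\pi\varsigma)^{-f/2}\int_{\mathbb R^f}e^{it^\top g-|t|^2/(4\varsigma)}\,dt,\qquad\varsigma=n^{-1/5}-i\tau/(n\sigma).$$
We discard $\mathcal A^c$ first and then insert this integral. The modulus of its kernel is at most $n^f$ times a normal density whose coordinates have variance at most $4n^{1/5}$. The region $|t|>n^{1/4}$ thus contributes at most $(2n)^f\exp(-n^{3/10}/16)\|Z'\|_2$.

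For $|t|\le n^{1/4}$, adding $t^\top u_j$ to $Y_j$ changes $a$ by $O(n^{-1/6})$. Hence $\varrho\gtrsim1$, and (16) bounds this region by $Cn^f\exp(-n^{1/10}/C)\|Z'\|_2$. Both bounds are $O(\|Z\|_4\tau^{-k})$. ∎

Put $f_0=4480$, so that part (ii) is available with $k=7$ whenever $f\ge f_0$. In the next two lemmas, $R=W+V$ is computed from the actual observations.

**Lemma 3.** *If $\Omega$ is a remainder of size $\omega\ge\delta$, then $\Pr\big(\big||R|-\rho\big|\le|\Omega|\big)\lesssim\omega$ for every $\rho\ge0$.*

*Proof.* Let $m\ge n\sqrt\delta$, and let the event $\mathcal A$ depend only on $x_{m+1},\dots,x_n$. We claim that, for $\Delta\ge\delta$,
$$\Pr\big(\mathcal A,\ \big||R|-\rho\big|\le\Delta\big)\lesssim\Delta\,(n/m)^{f_0}\Pr(\mathcal A)^{1/8}.\tag{19}$$
We may assume $\Delta\le1$. For $Cn/m\le\tau\le1/\delta$ we have $m(\tau)\le m$, so Lemma 2 applies to weights containing the factor $1_{\mathcal A}$. At lower frequencies we use the trivial bound.

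If $f<f_0$, weight the law of $R$ by $1_{\mathcal A}(1+|R-\nu|^2)^f$. By (18) and Lemma 2(i), each cube of side $\delta$ has mass $O\{\delta^f(n/m)^f\Pr(\mathcal A)^{1/8}\}$. Divide by the polynomial weight and sum over the cubes that meet the shell. This gives (19), because $(1+|w-\nu|^2)^{-f}$ has a uniformly bounded integral over all spheres.

If $f\ge f_0$, weight the law of $|R|^2/\sigma$ by $1_{\mathcal A}(1+|R|^2/\sigma^2)$. On the event in (19), this variable lies in an interval of length $O\{\Delta(1+\rho/\sigma)\}$, and the weight is $\gtrsim1+\rho/\sigma$. Now (19) follows from (18) and Lemma 2(ii).

Let $k_0$ be the largest integer with $4^{-k_0}\ge\sqrt\delta$. For $0\le k\le k_0$, put $m_k=\lceil4^{-k}n\rceil$ and $\Omega_k=E_{\{1,\dots,m_k\}}\Omega$. After enlarging $\omega$ by a constant factor,
$$|\Omega_0|\le\omega,\qquad\|\Omega_k-\Omega_{k-1}\|_r\lesssim2^{-k}\omega,\qquad\Pr(|\Omega-\Omega_{k_0}|>\omega)\lesssim\delta.$$
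Suppose that $|\Omega-\Omega_{k_0}|\le\omega$ and $2^{j+3}\omega<|\Omega|\le2^{j+4}\omega$ for some $j\ge0$. Then one of the events
$$\mathcal A_{jk}=\{|\Omega_k-\Omega_{k-1}|>2^{j-k/2}\omega\},\qquad1\le k\le k_0,$$
occurs. The event $\mathcal A_{jk}$ does not depend on the first $m_k$ observations, and its probability is $O(2^{-r(j+k/2)})$. By (19), the probability in the lemma is at most
$$C\omega+C\omega\sum_{j,k}2^j4^{kf_0}2^{-r(j+k/2)/8}.$$
This is $O(\omega)$ for $r>32f_0$. ∎

Define a signed measure $\Psi$ on $\mathbb R^f$ by
$$\int\varphi\,d\Psi=E\Big\{\varphi(W)+\varphi'(W)[V^\circ]+\frac1{6\sqrt n}\varphi'''(W)[Pu,Pu,Pu]\Big\}.\tag{20}$$
In (20) all summands are normal, and $u$ is an independent copy of the true score $u_1$.

**Lemma 4.** $\sup_\rho\big|\Pr(|R|\le\rho)-\Psi\{w:|w|\le\rho\}\big|\lesssim\delta$.

*Proof.* We use the following test functions $\varphi$ and bounds $\omega_\varphi$.

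- If $f\ge f_0$, take $\varphi(w)=e^{i\tau|w|^2/\sigma}$ with $|\tau|\le1/\delta$, and $\omega_\varphi=|\tau|(1+|\tau|)^{-2}$.
- If $f<f_0$, take $\varphi(w)=(w-\nu)^\alpha e^{it^\top(w-\nu)}$ with $|t|\le1/\delta$ and a multi-index $|\alpha|\le f+1$, and $\omega_\varphi=(1+|t|)^{-f-1}$.

Let $R$ be any full hybrid. For a vector $Z$ that is a polynomial of bounded degree in the $\xi_j$ and $u$, put
$$[Z]=\sigma^{-1}\|R^\top Z\|_{48}+f^{-1/4}\|Z\|_{48}.$$
Lemma 2 gives
$$|E\varphi^{(l)}(R)[Z_1,\dots,Z_l]|\lesssim\omega_\varphi[Z_1]\cdots[Z_l],\qquad1\le l\le6.\tag{21}$$
Indeed, for $f\ge f_0$ the derivative is $\varphi(R)$ times a sum of products of factors $2i\tau R^\top Z_j/\sigma$ and $2i\tau Z_j^\top Z_{j'}/\sigma$, and we use part (ii) with $k=7$. For $f<f_0$ we use part (i) with $k=f_0+7$.

By (14) and (15),
$$[n^{-1/2}Pu_j]\lesssim\varepsilon:=f^{1/4}n^{-1/2},\quad[V_j]\lesssim f^{1/4}\sqrt p/n,\quad[V]\lesssim\sqrt\delta.$$
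The first bound also holds with $u$ in place of $u_j$. We now apply (21) in three steps, stating all errors in units of $\omega_\varphi$.

First, Taylor's formula in $s$ gives $E\varphi(W+V)=E\varphi(W)+E\varphi'(W)[V]$ with error $O([V]^2)=O(\delta)$.

Second, replace the summands in $E\varphi'(W)[V]$ by normal ones, one at a time, as in Lindeberg's method. In the Taylor expansion in $c_j$, the terms of order at most two have the same expectation under both laws. The third-order remainders total
$$O\{n(\varepsilon^3\sqrt\delta+\varepsilon^2f^{1/4}\sqrt p/n)\}=O(\delta).$$
Replacing $V$ by $V^\circ$ costs a further $O([V^\circ-V])=O(\delta)$.

Third, do the same in $E\varphi(W)$, expanding one order further. The remainders total $O(n\varepsilon^4)$. The cubic terms are
$$\tfrac16n^{-3/2}\sum_jE\varphi'''(W^{(j)})[Pu,Pu,Pu],$$
where $W^{(j)}$ is a hybrid with $c_j=0$. Turning one $W^{(j)}$ into the fully normal $W$ costs $O(n\varepsilon^6+\varepsilon^5)$. This step therefore has total error $O(n\varepsilon^4+n^2\varepsilon^6)=O(f^{3/2}/n)$.

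We conclude that
$$\Big|E\varphi(W+V)-\int\varphi\,d\Psi\Big|\lesssim\delta\omega_\varphi.\tag{22}$$

Let $f\ge f_0$. A normal vector is a normalised sum of arbitrarily many normal summands, so for the normal $W$, Lemma 2(ii) holds with no upper limit on $\tau$. The image of $\Psi$ under $w\mapsto|w|^2/\sigma$ therefore has Fourier transform $O\{(1+|\tau|)^{-4}\}$, and hence a bounded density. By (22), Esseen's smoothing lemma bounds the supremum by
$$C\delta+C\int_{|\tau|\le1/\delta}\delta\,\omega_\varphi\,|\tau|^{-1}d\tau\lesssim\delta.$$

Let $f<f_0$. The density of $\Psi$ is the $N(\nu,I_f)$ density times a cubic polynomial in $w-\nu$ with bounded coefficients. Let $\mathsf m$ be the law of $R$ minus $\Psi$, translated by $-\nu$. The smoothing inequalities of Bhattacharya and Rao (1976, Section 11) give
$$\sup_B|\mathsf m(B)|\le C_f\max_{|\alpha|\le f+1}\int_{|t|\le1/\delta}|\partial^\alpha\hat{\mathsf m}(t)|\,dt+C_f\sup_B|\Psi|\{w:\operatorname{dist}(w,\partial B)\le C_f\delta\},$$
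where $B$ ranges over all balls. Both terms are $O(\delta)$. ∎

## 3 Main result

We return to $\nu=K_{22.1}^{1/2}\bar\epsilon$, with $b=0$ and $Q$ as in Lemma 1. By that lemma and (10), $D=R+\Omega'$ on $\mathcal E$, where $\Omega'$ is a remainder of size $\delta$.

Let $N_1$ and $N_2$ be defined like $N$, with the sums restricted to the two halves of the sample. Then $N\le N_1+N_2$. Each $N_i^2/n$ is a remainder of size $p/n$, as one sees by listing the other half first. On $\mathcal E$, the events $\{S_T\le x\}$ and $\{|R|^2\le x\}$ can differ only if
$$\big||R|-\sqrt x\big|\le|\Omega'|+C\sqrt x\,(N_1^2+N_2^2)/n.$$
Three applications of Lemma 3, followed by Lemma 4, give
$$\Pr(S_T\le x)=\Psi\{|w|^2\le x\}+O(p\sqrt{f+x}/n).\tag{23}$$

Following Hayakawa (1975) and Lemonte and Ferrari (2012), we identify the main term through $\mathcal M(t)=\int e^{t|w|^2}d\Psi$, $t<1/2$. Put $d=2t/(1-2t)$, $\bar\lambda=|\nu|^2/2$ and $v=Py$. For normal summands, $E(H\mid y)=\beta[y]$. Therefore
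$$2W^\top E(Q-EQ\mid v)=\beta[v,W,v-\mu]-\beta\circ P\circ W+\tfrac12(\kappa[W,v,v]-\kappa\circ P\circ W).\tag{24}$$
Integration by parts turns the last term of (20) into $(6\sqrt n)^{-1}E\{\varphi(W)(\gamma[v,v,v]-3\gamma\circ P\circ v)\}$.

Now $Ee^{t|W|^2}=(1-2t)^{-f/2}e^{\bar\lambda d}$, and under the law tilted by $e^{t|W|^2}$ we have $v\sim N(d\nu,(1+d)P)$. Let $\beta_0=2\beta\circ P\circ\nu+\operatorname{tr}(P\beta[\nu])$. The tilted mean of (24), multiplied by $t=d/(2+2d)$, is
$$d^3\big(\tfrac12\beta+\tfrac14\kappa\big)[\nu,\nu,\nu]+d^2\big(\tfrac12\beta_0+\tfrac34\kappa\circ P\circ\nu-\tfrac12\beta[\nu,\nu,\mu]\big)-\tfrac12d\,\beta\circ P\circ\mu.$$
The term in $\gamma$ contributes $\frac16d^3\gamma[\nu,\nu,\nu]+\frac12d^2\gamma\circ P\circ\nu$. By (A1),
$$\gamma[\nu,\nu,\nu]=-(\kappa+3\beta)[\nu,\nu,\nu],\qquad\gamma\circ P\circ\nu=-\kappa\circ P\circ\nu-\beta_0.$$
Adding the contributions and using (4), we obtain
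$$\mathcal M(t)=(1-2t)^{-f/2}e^{\bar\lambda d}\{1+n^{-1/2}(B_1d+B_2d^2+B_3d^3)\},$$
where
$$\begin{aligned}B_1&=\tfrac12K_{.,..}\circ(K^{-1}-A)\circ\epsilon^*,\\ B_2&=-\tfrac14K_{...}\circ(K^{-1}-A)\circ\bar\epsilon^*+\tfrac12K_{.,..}\circ\bar\epsilon^*\circ\bar\epsilon^*\circ\epsilon^*,\\ B_3&=-\tfrac1{12}K_{...}\circ\bar\epsilon^*\circ\bar\epsilon^*\circ\bar\epsilon^*.\end{aligned}\tag{25}$$
Since $d=(1-2t)^{-1}-1$, multiplication by $d$ corresponds to the difference operator $\nabla G_{m,\lambda}=G_{m+2,\lambda}-G_{m,\lambda}$. Together with (23), this proves the following theorem.

**Theorem 1.** *There is an absolute constant $r_0$, and for each $M$ there are constants $c,C>0$, with the following property. If (A1)–(A4) hold, $p\sqrt f\le cn$ and $|\epsilon|^2\le Mp/\sqrt f$, then for every $x\ge0$,*
$$\Big|\Pr(S_T\le x)-G_{f,\bar\lambda}(x)-\frac1{\sqrt n}\sum_{j=1}^3B_j\nabla^jG_{f,\bar\lambda}(x)\Big|\le C\,\frac{p\sqrt{f+x}}{n}.\tag{26}$$
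*Here $\bar\lambda=\bar\epsilon^\top K_{22.1}\bar\epsilon/2$, with $\bar\epsilon$ defined in (2), and the $B_j$ are given in (25).*

At any fixed significance level the critical value is $O(f)$. The power is then approximated with error $O(p\sqrt f/n)$.

The vector $\bar\epsilon$ is a first moment, and it can be approximated by cumulants. If the proof is run with $\nu_0$ in place of $\nu$, then (10) shows that $\Omega'$ becomes a remainder of size $p^{3/2}/n$. Using (4) and (11), we obtain a fully explicit version.

**Corollary 1.** *Theorem 1 holds with remainder $O(p\sqrt{p+x}/n)$ when $\bar\epsilon$ is replaced by the vector with components*
$$\epsilon_a+\frac1{4\sqrt n}\sum_{r,s,t}\kappa^{a,t}\big\{(\kappa_{rst}+2\kappa_{r,st})(\kappa^{r,s}+A_{rs})+\kappa_{rst}\epsilon^*_r\epsilon^*_s\big\},\qquad a=q+1,\dots,p.$$

The coefficients in (1) are evaluated at $\theta^\dagger=(\theta_1,\theta_{20})$. To move the cumulants to that point we need one more assumption.

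**(A5)** As functions of the parameter, $K_{...}$ and $K_{.,..}$ are $M$-Lipschitz in $\Theta_0$, and $\partial\kappa_{r,s}/\partial\theta_t=-\kappa_{rst}-\kappa_{t,rs}$ there.

Let $A_2$ and $A_3$ be $B_2$ and $B_3$ with $\bar\epsilon=\epsilon$, and let
$$\begin{aligned}A_1={}&-\tfrac14\{K_{...}\circ(K^{-1}+A)\circ\epsilon^*+4K_{.,..}\circ A\circ\epsilon^*+K_{...}\circ\epsilon^*\circ\epsilon^*\circ\epsilon^*\}+A_0,\\ A_0={}&-\tfrac12(K_{...}+K_{.,..})\circ(0,\epsilon)\circ\epsilon^*\circ\epsilon^*.\end{aligned}$$
The quantities of Lemonte and Ferrari (2012) are $\lambda=\epsilon^\top K_{22.1}\epsilon/2$ and
$$a_3=A_3,\quad a_2=A_2-3A_3,\quad a_1=A_1-2A_2+3A_3,\quad a_0=-(a_1+a_2+a_3),$$
all evaluated at $\theta^\dagger$. Thus the sum in (1) equals $\sum_{j=1}^3A_j\nabla^jG_{f,\lambda}$.

**Corollary 2.** *Assume (A1)–(A5), $|\epsilon|^2\le M\sqrt f$ and $\delta_1:=p^2/(n\sqrt f)\le c$. Then (1) holds with remainder $O(\delta_1)$, uniformly in $0\le x\le Mf$.*

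*Proof.* Since $\delta\le\delta_1$, Theorem 1 applies. We have $\partial G_{f,\lambda}/\partial\lambda=\nabla G_{f,\lambda}$. Also $|\nabla G_{f,\lambda}|\lesssim f^{-1/2}$, and $|\nabla^jG_{f,\lambda}|\lesssim f^{-1}$ for $2\le j\le4$. These bounds are trivial for $f\le4$. For $f\ge5$ and $j=1,2$, Fourier inversion bounds the left side by $C\int|t|^{j-1}(1+4t^2)^{-f/4}dt$. The cases $j=3,4$ follow by taking differences.

By (10) and (A5),
$$\bar\lambda-\lambda=n^{-1/2}(\mu^\top EQ+A_0)+O(p^2/n)=O(\sqrt{f\delta_1}).$$
Also $n^{-1/2}B_j=O(\sqrt{f\delta_1})$. Expanding (26) about $\lambda$ therefore changes $B_1$ to $B_1+\mu^\top EQ+A_0$, with error $O(\delta_1)$. By (11), this sum is $A_1$.

Finally, replace $\bar\epsilon$ by $\epsilon$ and evaluate the cumulants at $\theta^\dagger$. Each coefficient, including its factor $n^{-1/2}$, changes by $O(fp/n)$. The effect on the expansion is $O(\delta)$. ∎

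For fixed $p$, Corollary 2 is (1) with its original remainder $O(n^{-1})$.

## 4 Power comparisons with the classical tests

Let $S_1$, $S_2$ and $S_3$ be the likelihood ratio, Wald and score statistics, the last two based on expected information, and let $S_4=S_T$. Their powers are $\Pi_i=\Pr(S_i>x)$. In addition to the conditions of Theorem 1, assume (A5), $|\bar\epsilon|^2\le M\sqrt f$ and $x\le Mf$.

On $\mathcal E$ we have $S_i=|D|^2+n^{-1/2}D^\top T_iD+O(|D|^2N^2/n)$, where
$$T_1=-\tfrac16\kappa[W],\qquad T_2=H-\beta[y]-\tfrac12\kappa[W],\qquad T_3=\beta[y]-H-(\beta+\tfrac12\kappa)[W].$$
To check this, note that $y-z=W+O(p/\sqrt n)$ by (10). For $S_1$, put $k(s)=\Lambda\{\tilde\psi+s(\hat\psi-\tilde\psi)\}$. Then $k'(0)=S_T$ and $k'(1)=0$, so that
$$S_1=2\{k(1)-k(0)\}=S_T-\int_0^1s(1-s)k'''(s)\,ds,$$
and (6) and (7) apply. For $S_2=\hat D^\top K_{22.1}(\hat\theta)\hat D$ and $S_3=\tilde D^\top K_{22.1}(\tilde\theta)^{-1}\tilde D$, combine (7) with
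$$K(\theta+n^{-1/2}\psi)=I-n^{-1/2}(\kappa+\beta)[\psi]+O(|\psi|^2/n).$$

It follows that $S_i^{1/2}=|D_i|\{1+O(N^2/n)\}$, where
$$D_i=D+\frac{PT_iD}{2\sqrt n}=W+V+\frac{PT_iW}{2\sqrt n}+O\Big(|\Omega'|+\frac{\sqrt fN^2}{n}+\frac{|V|^2}{\sqrt f}\Big).$$
By (5) and (14), $|V|^2/\sqrt f$ is a remainder of size $\delta$. The polynomial $Q+\frac12PT_iW$ has the form (12). Since $H-\beta[y]$ is uncorrelated with $y$, the vector $b=E(PT_iW)/(2\sqrt n)$ is $O(f/\sqrt n)$, and it satisfies (13). Lemmas 3 and 4 therefore give (23) for $S_i$, with these choices of $Q$ and $b$.

Define the symmetric arrays
$$C_1=-\tfrac16K_{...},\qquad C_2=-\tfrac12K_{...},\qquad C_3=\tfrac16(2K_{.,.,.}-K_{...}).$$
For normal summands, (A1) gives $E(W^\top T_iW\mid y)=C_i[W,W,W]$. The factor in braces in $\mathcal M(t)$ thus gains the term
$$\frac d{2\sqrt n}\big\{(1+d)^2C_i[\nu,\nu,\nu]+3(1+d)\,C_i\circ P\circ\nu\big\}.$$
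Let $g_{m,\lambda}$ be the density of $G_{m,\lambda}$, so that $\nabla G_{m,\lambda}=-2g_{m+2,\lambda}$. Inversion yields the next result.

**Corollary 3.** *Under the assumptions of this section, for $i=1,2,3$,*
$$\Pi_4-\Pi_i=\frac{3\,C_i\circ(K^{-1}-A)\circ\bar\epsilon^*\;g_{f+4,\bar\lambda}(x)+C_i\circ\bar\epsilon^*\circ\bar\epsilon^*\circ\bar\epsilon^*\;g_{f+6,\bar\lambda}(x)}{\sqrt n}+O\Big(\frac{p\sqrt f}n\Big).$$

The coincidences noted by Lemonte and Ferrari (2012) thus persist in growing dimension. Up to the remainder, the gradient test has the power of the likelihood ratio and Wald tests when $K_{...}=0$, and that of the score test when $K_{...}=2K_{.,.,.}$.

## 5 Multiparameter exponential families

Let $\pi(x\mid\vartheta)\propto\exp\{\alpha(\vartheta)^\top t(x)\}$, where $t(x)$ has dimension $O(p)$ and $p\le n$. Suppose that, under the true value, $t(x_1)$ has a log-concave density with identity covariance. Suppose also that $K^{-1}$ is bounded, and that the first four derivatives of $\alpha$ and of $\vartheta\mapsto E\ell_1(\vartheta)$ are bounded in $\Theta_0$, all in operator norm. Then (A1)–(A4) hold with a constant that does not depend on the dimension.

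Indeed, every directional derivative of $\zeta_1$ is a bounded linear form in $t(x_1)-Et(x_1)$. Such forms are log-concave and have exponential tails, which gives (A2). Bernstein's inequality on a net of the sphere gives
$$\Pr\Big\{\Big|n^{-1/2}\sum_j\big(t(x_j)-Et(x_j)\big)\Big|>C(\sqrt p+s)\Big\}\le e^{-s},\qquad s\ge1,\tag{27}$$
and hence (A3). Finally, the centred log-concave laws on the line with variance bounded above and below form a compact family. Their characteristic functions are uniformly $O(1/|s|)$, and (A4) follows.

We now examine three normal models under the null hypothesis, with $\delta$ small.

1. *Non-linear parameter of interest.* Let $x_1\sim N_p(m(\vartheta),I)$, where $m_1=\vartheta_1$ and $(1+|m_2|^2)m_2=\vartheta_2$, and let $\theta=0$. This model is of the above type and satisfies (A5). By symmetry $\bar\epsilon=0$, so both (1) and (26) reduce to the central law $G_f$. Direct calculation gives $S_T=\chi^2_f(1+\chi^2_f/n)$. At $x=f+f^2/n$, the error is
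$$G_f(f+f^2/n)-G_f(f)\gtrsim f^{3/2}/n.$$

2. *Linear regression.* Take $p-1$ independent standard normal covariates and normal errors with unknown precision. Let the true precision be $1$ and all true coefficients be $0$, and test $f\le p/4$ of the coefficients.

   The directional derivatives of $\ell_1$ are, up to additive constants, quadratic forms of bounded rank and norm in the standard normal vector $x_1\in\mathbb R^p$. This gives (A1) and (A2). Bound (27) holds for $t(x)=xx^\top$ in operator norm, by the same argument, and this gives (A3). A normal quadratic form with variance $v$ has a characteristic function of modulus at most $(1+2vs^2)^{-1/4}$, which gives (A4).

   Again $\bar\epsilon=0$ by symmetry. Here $S_T/n$ is the relative reduction in the residual sum of squares, so it has the beta law with parameters $f/2$ and $(n-p+1)/2$. The ratio of the density of $S_T$ to that of $\chi^2_f$ has logarithmic derivative
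$$\frac{p+1-s}{2(n-s)}\ge\frac p{4n},\qquad0<s\le2f.$$
   The ratio therefore grows by a factor of at least $e^{\delta/8}$ between $[0,f]$ and $[f+\sqrt f/2,2f]$. Both intervals have $\chi^2_f$ probability bounded below. Hence the error in (26) is $\gtrsim\delta$ at some $x\le2f$.

3. *Curved null hypothesis.* Let $q\ge f$, $\theta=0$ and $x_1\sim N_p(\vartheta-\frac12|\vartheta_1|^2e_p,\,I)$, where $e_p$ is the last basis vector. Conditions (A1)–(A5) hold as in the first model. Here $Q=\frac12|(I-P)y|^2e_p$ and all $B_j$ vanish. By (10), $\bar\lambda\gtrsim p^2/n$.

   The Poisson mixture representation gives $g_{f+2,\lambda}(f)\gtrsim f^{-1/2}$ for $\lambda\le\sqrt f$. Therefore
$$G_f(f)-G_{f,\bar\lambda}(f)=2\int_0^{\bar\lambda}g_{f+2,\lambda}(f)\,d\lambda\gtrsim\min(1,\delta_1).$$
   By Theorem 1, the error of (1) at $x=f$ differs from this by $O(\delta)$. Since $\delta=\delta_1f/p$, that error is $\gtrsim\min(1,\delta_1)$ once $p/f$ exceeds a constant.

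Using the first model when $p/f$ is bounded, and the second or third otherwise, we obtain the following lower bounds.

**Theorem 2.** *There are absolute constants $M,c,c'>0$ such that the following hold for all $n$ and $p\ge f\ge1$ with $p\sqrt f\le cn$.*

*(a) In some model satisfying (A1)–(A4), with $\epsilon=0$, the left side of (26) is at least $c'p\sqrt f/n$ for some $x\le2f$.*

*(b) In some model satisfying (A1)–(A5), with $\epsilon=0$, the error of (1) is at least $c'\min\{1,p^2/(n\sqrt f)\}$ for some $x\le2f$.*

## 6 Discussion

When nuisance parameters are numerous, the main defect of (1) is that it treats their bias as a small correction. The bias of $\hat\theta$ was computed by Cox and Snell (1968). The importance of the bias of the profile score was stressed by McCullagh and Tibshirani (1990); see Tang and Reid (2020) for the likelihood root in high dimensions. Theorem 1 shows that, once both biases are placed in the non-centrality parameter, the error grows only linearly in $p$. The regression example shows that an error of this order can remain even when the biases vanish.

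Our assumptions have limits. We treat identically distributed observations, and (A4) excludes lattice models. We have not tried to reduce the number of moments $r_0$. In regression models with a non-linear link, (A3) can itself restrict the growth of $p$. Finally, the closed form for $\bar\epsilon$ in Corollary 1 is proved to give a vanishing error only for $p=o(n^{2/3})$. Beyond that range, Theorem 1 uses the expectation (2).
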